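\documentclass{scrartcl}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\bbbz}{\mathbb{Z}}
\newcommand{\bbbe}{\mathbb{E}}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\con}{\mathcal{P}}
\newcommand{\Htwo}{\mathcal{H}^2}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\chil}{\mathop{\operatorname{chil}}\nolimits}
\newcommand{\dist}{\mathop{\operatorname{dist}}\nolimits}
\newcommand{\diag}{\mathop{\operatorname{diag}}\nolimits}
\newcommand{\rank}{\mathop{\operatorname{rank}}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}{\noindent\emph{Proof.}}{\hfill $\Box$\par\medskip}

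\begin{document}
\title{Fill-in and elimination order in the factorization of
  $\mathcal{H}^2$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A widely used family of direct solvers factorizes an $\Htwo$-matrix by
eliminating unknowns cluster by cluster and compressing the fill-in.
Their linear complexity rests on the hypothesis that the fill-in does not
drive up the ranks.
We investigate this hypothesis for the orthogonal variant of the method,
applied to positive definite matrices on quadtrees and octrees of uniform
depth.

The hypothesis can fail.
There are $n\times n$ matrices on a surface that are sparse, have sparse
inverses, and have exponentially decaying inverses of all principal
submatrices, yet the regular eight-color order leads to ranks of order
$\sqrt n$ and to $\Omega(n^{3/2})$ operations.

Changing the order of the clusters removes the problem.
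If a matrix and its inverse are $\Htwo$-matrices of rank $k$, the four-color
order takes $\bigo(nk^2)$ operations on planar domains, and a randomized
coloring takes $\bigo(nk^2)$ expected operations on surfaces, under standard
geometric assumptions.
For volumes, skipping levels gives $\bigo(n^{1+\gamma}k^2)$ for every
$\gamma>0$.
The bounds extend to inverses that are only approximable, if the tolerances
are graded and the approximation error lies below the desired accuracy by a
factor $(10\kappa)^{\bigo(\log n)}$, where $\kappa$ is the condition number.
\end{abstract}

% ============================================================
\section{Introduction}
% ============================================================

An \emph{$\Htwo$-matrix} \cite{HAKHSA00,BO10} of dimension $n$ and local rank
$k$ can be stored and applied to a vector at a cost of $\bigo(nk)$.
It is natural to ask for a direct solver whose cost is also linear in $n$.
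Approximation theory is encouraging: the inverses of finite element and
boundary element matrices have small numerical rank in well-separated blocks
\cite{BEHA03,BO10,FAMEPR15,FAMEPR16}.

One route to such a solver leads through the matrix multiplication.
Products can be approximated in $\bigo(nk^2)$ operations if the cluster bases
are prescribed \cite{BO06}, local low-rank updates yield triangular factors
with adaptive bases in $\bigo(nk^2\log n)$ operations \cite{BORE14}, and
B\"orm \cite{BO23} has obtained adaptive products in linear complexity, with
factorizations as the long-term goal.

A second route avoids the multiplication.
Every cluster is split into a part that interacts with the far field and a
part that does not, and the latter is eliminated.
This idea underlies the inverse fast multipole method \cite{AMDA14},
\emph{strong recursive skeletonization} \cite{MIHODAYI17,SUGRONRA23,YEMA23},
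and the factorization of Ma and Jiao \cite{MAJI17}.
It can be parallelized by coloring the clusters \cite{BOKELILITU26} and has
been scaled to a billion unknowns \cite{LICHDELI26}.

The elimination, however, couples clusters that are not neighbors.
This \emph{fill-in} has to be absorbed by enlarging the cluster bases,larger bases can cause more fill-in on the next level, and the process is
repeated $\bigo(\log n)$ times.
The complexity estimates for these methods assume that the ranks remain
small.
There are error estimates for related solvers \cite{YAPODA16}, but we are not
aware of a result that derives this assumption from properties of the matrix.
The introduction of \cite{BO23} singles out precisely this point and warns
that the fill-in in \cite{MAJI17} may cost either accuracy or optimal
complexity.

We show that the warning is justified, and that the difficulty can be
overcome by choosing the \emph{order} in which the clusters are processed.
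We study the variant with orthogonal transformations
\cite{MAJI17,BOKELILITU26} for symmetric positive definite matrices in exact
arithmetic, on dyadic trees of uniform depth in which touching boxes are
neighbors.

Our upper bounds come from a simple observation.
The clusters that are processed first on a level see no fill-in in their far
field, so they keep at most $k$ unknowns and leave \emph{holes} in the
domain.
Since holes appear on every level, the remaining unknowns essentially live on
a fractal set.
For the four-color order in the plane this set is a Sierpi\'nski gasket,
whose pieces meet only in points, and only few directions of a compressible
inverse can pass through such a contact.
This limits the rank of the entire off-diagonal block row of the Schur
complement.

If the matrix and its inverse have far-field rank $k$ and the points are
distributed evenly, we obtain the following operation counts.
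\begin{itemize}
  \item On planar domains, the four-color order takes $\bigo(nk^2)$
    operations (Theorem~\ref{th:plane}).
  \item On surfaces in $\bbbr^3$ whose clusters have one-dimensional
    boundaries, a randomized coloring takes $\bigo(nk^2)$ operations in
    expectation (Theorem~\ref{th:surface}).
    Skeletonization with weak admissibility requires order $n^{3/2}$ in this
    setting \cite{HOGR12}.
  \item In volumes, the eight-color order takes
    $\bigo(k^3(n/k)^{\log_2 3})$ operations, and $\bigo(n^{1+\gamma}k^2)$ if
    it is applied only on every $q$-th level, with $q$ depending on
    $\gamma>0$ (Theorem~\ref{th:volume}).
\end{itemize}
Nothing is assumed about Schur complements or inverses of submatrices.
All truncation errors are included in the analysis, and the inverse only has
to be close to a matrix of far-field rank $k$.
The price is that the tolerances have to increase during the factorization,
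and that the distance has to be smaller than the target accuracy by a factor
$(10\kappa)^{\bigo(\log n)}$.

The choice of the order is essential.
Theorem~\ref{th:counter} provides matrices with $k=6$ on a tilted plane for
which the regular eight-color order produces ranks of order $\sqrt n$, even
with tolerances as large as a fixed fraction of the smallest eigenvalue.
The inverses of all their principal submatrices decay exponentially, so the
large ranks are created by the algorithm itself.

% ============================================================
\section{\texorpdfstring{$\Htwo$-matrices}{H2-matrices}}
% ============================================================

We use the notation of \cite{BO10,BO23}, specialized to dyadic boxes.
Let $d\in\{2,3\}$, and let every index of a set $\Idx$ with $n$ elements be
attached to a point of $[0,2^p)^d$.
Levels are counted upwards from the leaves, and $\|\cdot\|$ denotes the
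Euclidean and the spectral norm.

\begin{definition}[Cluster tree]
For $\ell\in\{0,\ldots,p\}$ and $t\in\bbbz^d$, let $\hat t$ be the set of
indices attached to the box $2^\ell(t+[0,1)^d)$.
If $\hat t\neq\emptyset$, we call $t$ a \emph{cluster} of level $\ell$.
These clusters form the set $\ct_\ell$, and $\ct$ is the disjoint union of all
levels.
The parent of $t\in\ct_\ell$, $\ell<p$, is
$\lfloor t/2\rfloor\in\ct_{\ell+1}$, and $\chil(t)$ is the set of its
children.

Clusters $t,s\in\ct_\ell$ are \emph{neighbors} if
$\dist(t,s):=\|t-s\|_\infty\leq 1$.
The \emph{far field} $F_t\subseteq\Idx$ consists of the indices that belong to
no neighbor of $t$.
\end{definition}

We will repeatedly use that
\begin{equation}\label{eq:parents}
  \dist(t,s)\leq 2
  \quad\Longrightarrow\quad
  \text{the parents of $t$ and $s$ are neighbors}.
\end{equation}

\begin{definition}[$\Htwo$-matrix]
A matrix $G\in\bbbr^{\Idx\times\Idx}$ has \emph{far-field rank} $k$ if
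$\rank G|_{\hat t\times F_t}\leq k$ for all $t\in\ct$.

A symmetric matrix $A$ is given as an \emph{$\Htwo$-matrix} of rank $k$ if we
have isometric matrices $V_t$ with row index set $\hat t$ and at most $k$
columns such that
\begin{itemize}
  \item the restriction of $V_t$ to a child $t'$ is the product of $V_{t'}$
    and a \emph{transfer matrix},
  \item $A|_{\hat t\times\hat s}=V_tC_{ts}V_s^*$ holds with a
    \emph{coupling matrix} $C_{ts}$ whenever $t$ and $s$ are not neighbors,
    but their parents are.
\end{itemize}
Only the leaf bases, the transfer and coupling matrices, and the blocks
between neighboring leaves are stored.
The basis of the root has no columns.
\end{definition}

The definition implies
$A|_{\hat t\times F_t}=V_tV_t^*A|_{\hat t\times F_t}$, so an $\Htwo$-matrix of
rank $k$ has far-field rank $k$.
Throughout the article, $A$ is a positive definite $\Htwo$-matrix of rank $k$,
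and every leaf contains at most $k$ indices.

\begin{definition}[Geometry]
\label{de:geometry}
Fix a constant $C_g$.
The tree has \emph{dimension} $D$ if
\begin{align}\label{eq:dimension}
  \#\ct_\ell &\leq C_g\,2^{-D\ell}\,n/k &
  &\text{ for all } \ell\in\{0,\ldots,p\}.
\end{align}
We speak of a \emph{planar tree} if $d=D=2$ and of a \emph{volume tree} if
$d=D=3$.
A \emph{surface tree} has $d=3$ and $D=2$ and satisfies
\begin{equation}\label{eq:boundary}
  \#\{t'\in\ct_{\ell-j}\ :\ \hat t'\subseteq\hat t,\
      t' \text{ has a neighbor outside } \hat t\}\leq C_g\,2^j
\end{equation}
for all $t\in\ct_\ell$ and $0\leq j\leq\ell$.
\end{definition}

\begin{example}[Boundary elements]
Quasi-uniform points on a sphere or on the boundary of a convex polyhedron
lead to a surface tree if $4^p$ is proportional to $n/k$.
For (\ref{eq:boundary}), note that two nearby points on different sides of a
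face of a box are joined by a short path on the surface that crosses the plane
of this face.
They are therefore close to a circle or to one of a bounded number of line
segments.
\end{example}

Constants hidden in $\bigo(\cdot)$ depend only on $C_g$ unless stated
otherwise.

% ============================================================
\section{Elimination with compressed fill-in}
\label{se:algorithm}
% ============================================================

We recall the algorithm of \cite{MAJI17,BOKELILITU26} in a form suitable for
the analysis.
It works its way from the leaves to the root.
For every cluster $t$ of the current level, an isometric matrix $Q_t$ with row
index set $\hat t$ describes the unknowns that have not been eliminated yet,
and its range contains the range of $V_t$.
With $Q:=\diag(Q_t)$, the \emph{active matrix} is
\begin{equation}\label{eq:active}
  S = Q^*AQ+\Phi,
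  \qquad \Phi_{ts}=0 \quad\text{if } \dist(t,s)>2,
\end{equation}
where $\Phi$ is the \emph{fill-in}.
We start with $Q=I$ and $\Phi=0$.
For matrices in these coordinates, the subscript $(t,F)$ selects the block row
of $t$ and the block columns of all clusters that are not neighbors of $t$.

\paragraph*{Compression.}
Let $\tau\geq0$ be a tolerance and $\widehat V_t:=Q_t^*V_t$.
We append to $\widehat V_t$ the left singular vectors of
\begin{equation}\label{eq:compress}
  (I-\widehat V_t\widehat V_t^*)\,\Phi_{t,F}
  = (I-\widehat V_t\widehat V_t^*)\,S_{t,F}
\end{equation}
whose singular values exceed $\tau$.
This gives an isometric matrix $W_t$.
Its number of columns is the \emph{rank} $k_t$ of the cluster.
We complete it to an orthogonal matrix
$\begin{pmatrix}W_t&R_t\end{pmatrix}$.
Let $D_t$ be equal to $R_tR_t^*\Phi_{t,F}$ in the position $(t,F)$ and zero
elsewhere.
It satisfies $\|D_t\|\leq\tau$, and we subtract $D_t+D_t^*$ from $S$.

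\paragraph*{Elimination.}
The unknowns described by $R_t$ now interact only with neighbors of $t$.
We remove them by a block Cholesky step and replace $Q_t$ by $Q_tW_t$.
The update only affects blocks between two neighbors of $t$, so
(\ref{eq:active}) is preserved.

\paragraph*{Merging.}
When a level is complete, the matrices of siblings are combined into a block
diagonal matrix $Q_t$ for their parent.
Due to (\ref{eq:parents}), \emph{at the beginning of each level, fill-in
connects only neighbors.}
At the root, all remaining unknowns are eliminated.

\medskip

The description leaves the order within a level open.

\begin{definition}[Sweeps and holes]
An \emph{order} splits every level into a sequence of \emph{sweeps}, possibly
empty, such that no two distinct clusters in the same sweep are neighbors.
The clusters in the first sweep of a level are called \emph{holes}.

The \emph{parity order} has $2^d$ sweeps per level, given by the classes
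$t\bmod 2$ in lexicographic order.
Its holes are the clusters whose coordinates are all even.
\end{definition}

The parity order is the regular four-color or eight-color order.
We number the sweeps of all levels consecutively by $i=1,\ldots,J$ and use the
tolerance $\tau_i$ in sweep $i$, cf.\ Figure~\ref{fi:factorize}.

\begin{figure}
  \begin{quotation}
    \begin{tabbing}
      \textbf{procedure} factorize($A$);\\
      \textbf{begin}\\
      \quad\= $Q\gets I$;\quad $\Phi\gets 0$;\\
      \> \textbf{for} $\ell=0,\ldots,p$ \textbf{do begin}\\
      \> \quad\= \textbf{for} every sweep $i$ of level $\ell$ and every
                 cluster $t$ in it \textbf{do begin}\\
      \> \> \quad\= Find $W_t$ and $R_t$ from (\ref{eq:compress}) with the
                 tolerance $\tau_i$;\\
      \> \> \> $\Phi\gets\Phi-D_t-D_t^*$;\\
      \> \> \> Eliminate the unknowns described by $R_t$;\quad
               $Q_t\gets Q_tW_t$\\
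      \> \> \textbf{end};\\
      \> \> \textbf{if} $\ell<p$ \textbf{then} merge siblings\\
      \> \textbf{end}\\
      \textbf{end}
    \end{tabbing}
  \end{quotation}
  \caption{Factorization with compressed fill-in, following
    \cite{MAJI17,BOKELILITU26}}
  \label{fi:factorize}
\end{figure}

\begin{remark}[Complexity]
The matrices $Q_t$ are never formed.
One stores the blocks of $S$ between neighbors, the remaining blocks of
$\Phi$, and the matrices $\widehat V_t$, which represent all other blocks
together with the transfer and coupling matrices.
Every cluster takes part in a bounded number of dense matrix operations.
Their dimensions are bounded by $k$ or by sums of a bounded number of ranks of
nearby clusters and their children.
Hence the factorization takes
\begin{equation}\label{eq:cost}
  \bigo\Bigl(\sum_{t\in\ct}(k+k_t)^3\Bigr)
\end{equation}
operations.
Storing it, and solving a linear system with it, requires
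$\bigo(\sum_t(k+k_t)^2)$.
\end{remark}

% ============================================================
\section{Error control and rank estimates}
\label{se:ranks}
% ============================================================

Ranks and errors cannot be studied separately, since every truncation changes
the matrix whose ranks are computed later.
We collect the discarded parts in a matrix $E\in\bbbr^{\Idx\times\Idx}$: it is
initially zero, and every compression step adds $Q(D_t+D_t^*)Q^*$ with the
current matrix $Q$.

\begin{assumption}[Approximable inverse]
\label{as:inverse}
Let $\|A\|=1$, $\|A^{-1}\|\leq\kappa$, and $0\leq\delta\leq 1/(2\kappa)$.
Let
\begin{align*}
  \Gamma&:=(10\kappa)^3, &
  \tau_i&:=\frac{\delta}{24}\,\Gamma^{i-J}
  \quad\text{ for } i\in\{0,\ldots,J\}.
\end{align*}
There is a matrix $B$ of far-field rank $k$ with $\|A^{-1}-B\|\leq\tau_0$.
\end{assumption}

The matrix $B$ is not known to the algorithm.
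If $A^{-1}$ itself has far-field rank $k$, we may take $\delta=0$, and then
$\kappa$ plays no role.

\begin{lemma}[Backward error]
\label{le:backward}
Under Assumption~\ref{as:inverse}, the algorithm does not break down, and
\begin{equation}\label{eq:invariant}
  S^{-1}=Q^*(A-E)^{-1}Q
\end{equation}
holds after every step.
The spectra of $A-E$ and $S$ lie in $[1/(2\kappa),3/2]$.
The contribution of sweep $i$ to $E$ has a norm of at most $23\tau_i$, and the
final error satisfies $\|E\|\leq\delta$.
At the beginning of sweep $i$ we have
\begin{equation}\label{eq:eta}
  \|(A-E)^{-1}-B\|\leq 49\kappa^2\tau_{i-1}.
\end{equation}
\end{lemma}
\begin{proof}
The matrices $QD_tQ^*$ of one sweep occupy disjoint sets of rows, and each
occupies only columns of clusters at a distance of at most two from $t$.
Every index is thus used by at most $5^d$ of them, and any partial sum has a
norm of at most $5^{d/2}\tau_i$.
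Including the adjoints gives $2\sqrt{125}\,\tau_i\leq23\tau_i$.
Until the end of sweep $i$, we therefore have
$\|E\|\leq23\sum_{j\leq i}\tau_j\leq24\tau_i\leq\delta$, and the spectrum of
$A-E$ lies in the stated interval.

Equation (\ref{eq:invariant}) says that $S$ is the Schur complement of $A-E$
on the range of $Q$.
Subtracting $Q(D_t+D_t^*)Q^*$ from $A-E$ changes only the diagonal block
belonging to this range, so it subtracts $D_t+D_t^*$ from the Schur
complement.
An elimination step restricts $S^{-1}$ to the remaining unknowns, which
corresponds to replacing $Q_t$ by $Q_tW_t$.
This proves (\ref{eq:invariant}) by induction.
Since $Q$ is isometric, $S$ inherits the spectral bounds, and all pivot blocks
are positive definite.

Finally, the resolvent identity gives
$\|(A-E)^{-1}-A^{-1}\|\leq2\kappa^2\|E\|\leq48\kappa^2\tau_{i-1}$ at the
beginning of sweep $i$, and (\ref{eq:eta}) follows.
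\end{proof}

The result of the algorithm is therefore an exact factorization of $A-E$.
The next lemma shows that the ranks of a sweep are controlled by the state in
which it starts.

\begin{lemma}[Sweeps]
\label{le:sweeps}
Let $t$ belong to sweep $i$, and let $S$ be the active matrix at the beginning
of this sweep.
If at most $r$ singular values of $S_{t,F}$ exceed $\tau_i$, we have
$k_t\leq k+r$.
If $t$ is a hole, we have $k_t\leq k$ for every choice of tolerances.
\end{lemma}
\begin{proof}
Let $s$ be processed before $t$ in the same sweep.
Since $t$ is not a neighbor of $s$, the elimination in $s$ does not update the
block row of $t$, and the compression in $s$ only changes columns that are
removed afterwards.
The net effect is that the blocks $S_{ts}$ and $\Phi_{ts}$ are multiplied by
the isometric matrix $W_s$ from the right.
Neither this nor the projection in (\ref{eq:compress}) can increase singular
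values.
For a hole, $\Phi_{t,F}$ vanishes at the beginning of the sweep, so it still
vanishes when $t$ is reached.
\end{proof}

We now follow the interface between a cluster and its neighbors down the tree
and stop wherever we meet a hole.

\begin{definition}[Contacts]
Let $t\in\ct_\ell$.
Let $\con_0(t)$ be the set of pairs $(t,s)$ with a neighbor $s\neq t$.
For $j\in\{1,\ldots,\ell\}$, let $\con_j(t)$ be the set of pairs $(t',s')$ of
neighbors in $\ct_{\ell-j}$ such that the pair of their parents belongs to
$\con_{j-1}(t)$ and neither $t'$ nor $s'$ is a hole.
We call these pairs \emph{contacts} and define
\begin{equation*}
  r_t:=k\Bigl(1+4^d\sum_{j=0}^{\ell}\#\con_j(t)\Bigr).
\end{equation*}
\end{definition}

The number $r_t$ depends only on the tree, the order, and $k$.
We use the subscript $c$ for the set of all clusters of the current level
except $t$.

\begin{lemma}[Contact rank]
\label{le:contact}
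Let $B$ have far-field rank $k$ and let $t\in\ct_\ell$.
At any time during level $\ell$, we have $\rank\,(Q^*BQ)_{t,c}\leq r_t$.
\end{lemma}
\begin{proof}
The far field of $t$ contributes a rank of at most $k$.
For clusters $t',s'$ of a common level, let
\begin{equation*}
  \varrho(t',s'):=\rank\bigl(Q_{t'}^*B|_{\hat t'\times\hat s'}Q_{s'}\bigr),
\end{equation*}
where we use the current matrices on level $\ell$ and the final ones on the
levels below.
We have $\varrho(t',s')\leq k$ in three cases: if $t'$ and $s'$ are not
neighbors, if they are leaves, and, by Lemma~\ref{le:sweeps}, if one of them
is a hole below level $\ell$.

The range of $Q_{t'}$ is contained in the direct sum of the ranges for its
children, and the same holds for $Q_{s'}$.
Hence $\varrho(t',s')$ is bounded by the sum of $\varrho$ over the at most
$4^d$ pairs of children.
For $(t',s')\in\con_j(t)$ with $j<\ell$, each of these pairs either belongs to
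$\con_{j+1}(t)$ or contributes at most $k$.
Induction gives
$\sum_{(t,s)\in\con_0(t)}\varrho(t,s)\leq4^dk\sum_j\#\con_j(t)$.
\end{proof}

It remains to pass from the inverse to the active matrix.
We use a quantitative form of the fact that a matrix and its inverse have
off-diagonal blocks of the same rank \cite{FIMA86}.

\begin{theorem}[Ranks and accuracy]
\label{th:ranks}
Under Assumption~\ref{as:inverse}, the algorithm computes, for every order, a
factorization of a positive definite matrix $A-E$ with $\|E\|\leq\delta$, and
\begin{align*}
  k_t&\leq k+r_t & &\text{ for all } t\in\ct.
\end{align*}
\end{theorem}
\begin{proof}
The error estimate is part of Lemma~\ref{le:backward}.
Let $t$ belong to sweep $i$, and let $G:=S^{-1}$ at the beginning of this
sweep.
The equation $SG=I$ contains $S_{tt}G_{t,c}+S_{t,c}G_{c,c}=0$, i.e.,
\begin{equation*}
  S_{t,c}=-S_{tt}\,G_{t,c}\,(G_{c,c})^{-1}.
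\end{equation*}
Both outer factors have a norm of at most $3/2$.
By (\ref{eq:invariant}), (\ref{eq:eta}), and Lemma~\ref{le:contact}, the
middle factor differs by at most $49\kappa^2\tau_{i-1}$ from a matrix of rank
at most $r_t$.
Therefore all but $r_t$ singular values of $S_{t,c}$ are bounded by
\begin{equation*}
  \tfrac94\cdot49\kappa^2\tau_{i-1}\leq\Gamma\tau_{i-1}=\tau_i.
\end{equation*}
The same holds for its submatrix $S_{t,F}$, and Lemma~\ref{le:sweeps}
completes the proof.
\end{proof}

% ============================================================
\section{Planar domains and surfaces}
\label{se:surfaces}
% ============================================================

Theorem~\ref{th:ranks} reduces the complexity analysis to counting contacts.

\begin{lemma}[Parity order]
\label{le:parity}
For the parity order, $\#\con_j(t)\leq 3^{2d-1}(2^{d-1}-1)^j$.
\end{lemma}
\begin{proof}
Fix one of the fewer than $3^d$ pairs $(t,s)\in\con_0(t)$ and a coordinate in
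which $t$ and $s$ differ.
In each contact descending from $(t,s)$, consider the member for which this
coordinate is larger.
It touches the hyperplane separating $t$ from $s$ from above, so on all levels
below that of $t$, this coordinate is even.
A cluster has at most $2^{d-1}$ positions for children with this property, and
one of these positions is reserved for a hole.
After $j$ steps, at most $(2^{d-1}-1)^j$ clusters remain, and each has at most
$3^{d-1}$ neighbors across the hyperplane.
\end{proof}

\begin{theorem}[Planar domains]
\label{th:plane}
Let $\ct$ be a planar tree and let Assumption~\ref{as:inverse} hold.
With the parity order, we have $k_t=\bigo(k(\ell+1))$ for $t\in\ct_\ell$.
The factorization takes $\bigo(nk^2)$ operations, and storing it or solving
with it requires $\bigo(nk)$.
\end{theorem}
\begin{proof}
Lemma~\ref{le:parity} gives $\#\con_j(t)\leq27$, and Theorem~\ref{th:ranks}
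gives the rank estimate.
By (\ref{eq:dimension}), the sum in (\ref{eq:cost}) is
$\bigo(nk^2\sum_\ell4^{-\ell}(\ell+1)^3)=\bigo(nk^2)$.
The sum of the squares is treated in the same way.
\end{proof}

On a surface, the interfaces between clusters are curves, and these curves may
miss all holes of the parity order.
Then (\ref{eq:boundary}) only guarantees $r_t=\bigo(k2^\ell)$.
Linear complexity, however, does not require bounded ranks: by
(\ref{eq:dimension}) and (\ref{eq:cost}), any growth factor below
$4^{1/3}\approx1.587$ per level is sufficient.

If the parity of the holes is random, a pair of neighbors contains a hole with
probability $1/4$, and the expected growth factor drops from $2$ to $3/2$.
Since the cost involves third moments, we also have to keep distant parts of
an interface from being unlucky together.
We choose the parity independently in patches, whose boundaries are placed by
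a random shift in the spirit of \cite{HOMA85}.

\begin{definition}[Randomized order]
Let $M:=256$.
Independently on every level, choose $o\in\{0,\ldots,M-1\}^3$ uniformly at
random.
Assign each cluster $t$ to the \emph{patch} $\lfloor(t+o)/M\rfloor$, and call
$t$ \emph{marginal} if a coordinate of $t+o$ is divisible by $M$.
For every patch, choose a parity in $\{0,1\}^3$ uniformly and independently.

The holes are the non-marginal clusters $t$ for which $t\bmod2$ equals the
parity of their patch.
The other clusters follow in the eight sweeps of the parity order.
\end{definition}

Of two neighbors in different patches, at least one is marginal, and distinct
neighbors have different parities.
Thus no two holes are neighbors, and we have defined an order with $J=9(p+1)$.

\begin{lemma}[Third moments]
\label{le:moments}
Let $\ct$ be a surface tree.
For the randomized order,
$\bbbe[(\#\con_j(t))^3]=\bigo(1.58^{3j})$ holds for all $t\in\ct_\ell$ and
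$j\leq\ell$.
\end{lemma}
\begin{proof}
Let $\theta:=0.79$.
We first consider $\nu\leq3$ pairs of distinct neighbors on one level whose
first members have mutual distances of at least $M$.
With probability at least $1-6\nu/M$, none of their members is marginal.
Given such an offset, every pair lies in one patch, these patches are
distinct, and each pair independently contains a hole with probability $2/8$.
The probability that no pair contains a hole is therefore at most
\begin{equation}\label{eq:theta}
  6\nu/M+(3/4)^\nu\leq\theta^\nu\qquad\text{ for }\nu\in\{1,2,3\}.
\end{equation}

Let $\mathcal{C}$ be the set of all pairs $(t',s')$ of neighbors in
$\ct_{\ell-j}$ with $t'$ inside and $s'$ outside $\hat t$.
By (\ref{eq:boundary}), we have $\#\mathcal{C}\leq26C_g2^j$.
Such a pair belongs to $\con_j(t)$ if and only if, for every depth
$m\in\{1,\ldots,j\}$, its ancestor pair on level $\ell-m$ contains no hole.

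Consider a triple $(\pi_1,\pi_2,\pi_3)\in\mathcal{C}^3$.
For $a\in\{2,3\}$, let $m_a$ be the largest depth at which the ancestor of the
first member of $\pi_a$ has a distance of less than $M$ from that of some
$\pi_b$ with $b<a$.
Depth zero always qualifies.
At depth $m$, we apply (\ref{eq:theta}) to the ancestors of $\pi_1$ and of all
$\pi_a$ with $m_a<m$.
Since the levels are independent, all three pairs belong to $\con_j(t)$ with a
probability of at most $\theta^j\,\theta^{j-m_2}\,\theta^{j-m_3}$.

Now we count the triples.
Given $m_a$ and the preceding pairs, there are at most $2(2M)^3$ candidates
for the ancestor of the first member of $\pi_a$ at depth $m_a$.
The second member of $\pi_a$ lies outside this ancestor, so
(\ref{eq:boundary}) leaves $\bigo(2^{j-m_a})$ choices for $\pi_a$.
We conclude
\begin{equation*}
  \bbbe[(\#\con_j(t))^3]
  =\bigo\Bigl((2\theta)^j\Bigl(\sum_{m=0}^j(2\theta)^{j-m}\Bigr)^2\Bigr)
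  =\bigo((2\theta)^{3j}),
\end{equation*}
and $2\theta=1.58$.
\end{proof}

\begin{theorem}[Surfaces]
\label{th:surface}
Let $\ct$ be a surface tree and let Assumption~\ref{as:inverse} hold.
With the randomized order, the factorization takes $\bigo(nk^2)$ operations in
expectation, and storing it or solving with it requires $\bigo(nk)$ in
expectation.
The estimate $\|E\|\leq\delta$ holds for every outcome.
\end{theorem}
\begin{proof}
Lemma~\ref{le:moments} and Minkowski's inequality give
$\bbbe[r_t^3]=\bigo(k^3\,1.58^{3\ell})$ for $t\in\ct_\ell$.
Due to $1.58^3/4<0.99$ and (\ref{eq:dimension}), we find
\begin{equation}\label{eq:levelcost}
  \bbbe\Bigl[\sum_{t\in\ct_\ell}(k+r_t)^3\Bigr]=\bigo(0.99^\ell\,nk^2).
\end{equation}
We sum over $\ell$ and apply Theorem~\ref{th:ranks} and (\ref{eq:cost}).
For the squares we use $\bbbe[r_t^2]\leq\bbbe[r_t^3]^{2/3}$ and $1.58^2<4$.
\end{proof}

The numbers $r_t$ do not depend on the matrix.
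Every surface tree therefore has one fixed order for which these bounds hold
for \emph{all} matrices satisfying Assumption~\ref{as:inverse}, and by
Markov's inequality a random order has this property with probability at least
$1/2$.
We have made no attempt to obtain realistic constants.

\begin{remark}[Slower grading]
In Theorems~\ref{th:plane} and~\ref{th:surface}, the ratio $\delta/\tau_0$ can
be reduced from $(10\kappa)^{\bigo(\log n)}$ to
$(\kappa\log n)^{\bigo(\log\log n)}$.
Let $\ell_0:=0$ and $\ell_{j+1}:=\ell_j+1+\lfloor\ell_j/1000\rfloor$.
Multiply the tolerance by $J\Gamma$ before every sweep of these
$\bigo(\log p)$ levels, keep it constant otherwise, and scale such that
$\tau_J=\delta/(23J)$.
At the beginning of sweep $i$ we have $\|E\|\leq23J\tau_{i-1}$, so the proof
of Theorem~\ref{th:ranks} applies on the levels $\ell_j$.
In between, $k_t\leq\sum_{t'\in\chil(t)}k_{t'}$ shows that $\sum_tk_t^3$ grows
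by a factor of at most $64$ per level.
The bound (\ref{eq:levelcost}), which also holds in the planar case, absorbs
this growth due to $64^{1/1000}\cdot0.99<1$.
\end{remark}

\begin{remark}[Elliptic problems]
Suppose that $\kappa$ is polynomially bounded in $n$ and that $A^{-1}$ can be
approximated with rank $r$ in every admissible block up to an error of
$\bigo(n^{c}\exp(-br^{a}))$, with constants $a,b,c>0$.
Estimates of this type are the subject of \cite{FAMEPR15,FAMEPR16}.
A far field meets at most $6^d$ admissible blocks per level, so the
approximation has far-field rank $6^d(p+1)r$.
Hence the condition on $B$ in Assumption~\ref{as:inverse} is met with
$k$ polylogarithmic in $n/\delta$.
\end{remark}

% ============================================================
\section{Volumes}
\label{se:volumes}
% ============================================================

In a volume, the holes of one level remove only a quarter of each interface,
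and this is not enough for linear complexity.
We can get arbitrarily close by \emph{skipping levels}: for a fixed $q\geq2$,
sweeps take place only at the root and on levels divisible by $q$.
On the other levels we only merge, and $k_t$ denotes the number of columns of
$Q_t$.
Lemmas~\ref{le:backward} and~\ref{le:sweeps} and the bound (\ref{eq:cost})
remain valid.

\begin{lemma}[Skipped levels]
\label{le:skip}
Let $d=3$, let Assumption~\ref{as:inverse} hold, and use the parity order on
every $q$-th level.
Let $\ell>0$ be divisible by $q$, and let $K\geq k$ bound the ranks on level
$\ell-q$.
Then $k_t\leq C_*2^qK$ holds for all $t\in\ct_\ell$, with an absolute constant
$C_*\geq2$.
\end{lemma}
\begin{proof}
Let $P$ and $T_0$ be the matrices $Q$ and $S$ at the beginning of level
$\ell$.
Since $P$ is block diagonal with respect to level $\ell-q$, vectors and
matrices in these coordinates can be restricted to clusters of any level from
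$\ell-q$ to $\ell$.
By (\ref{eq:parents}), $T_0$ agrees with $P^*AP$ in all blocks between
non-neighbors on levels above $\ell-q$.

Let $t$ belong to sweep $i$, let $Q$, $S$, and $E$ refer to the beginning of
this sweep, and let $K'$ bound the ranks in the earlier sweeps of level
$\ell$.
Let $T:=(P^*(A-E)^{-1}P)^{-1}$.
As in Lemma~\ref{le:backward}, $T$ is obtained from $T_0$ by subtracting the
parts discarded on this level, so $\|T-T_0\|\leq24\tau_{i-1}$.
For a unit vector $y$ supported in the far field of $t$, we define
\begin{equation*}
  f:=P^*QSy,\qquad u:=T^{-1}f,\qquad\text{so that}\qquad
  \|f\|\leq 3/2,\quad\|u\|\leq3\kappa.
\end{equation*}
The range of $Q$ lies in that of $P$, so (\ref{eq:invariant}) gives $Q^*Pu=y$.
For a neighbor $s$ of $t$ that has not been processed, including $t$ itself,
we have $Q_s=P_s$ and thus $u_s=0$.
We also have $f_t=S_{t,F}\,y$.
We will show $\|f_t\|\leq\tau_i$ after imposing $26K'+\bigo(2^qK)$ linear
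conditions on $y$.

First we require $(Sy)_s=0$, and hence $f_s=0$, for every processed neighbor
$s$.
This takes at most $26K'$ conditions.
Now $u$ or $f$ vanishes on each neighbor of $t$.

Let $\Omega$ be the box of $t$, enlarged by half its side length in every
direction, and let $\Omega'$ be its complement.
Our goal is to make $g:=T_{\Omega\Omega'}u_{\Omega'}$ small.
The set $\Omega$ consists of at most $64$ clusters of level $\ell-1$, and
$F_t$ lies in the far field of each.
Thus $64k$ conditions ensure $(T_0)_{\Omega,F}\,u_F=0$.
The rest of $\Omega'$ consists of a bounded number of clusters of level
$\ell-1$.
We subdivide such a cluster $w$ recursively until one of the following cases
occurs.
\begin{enumerate}
  \item $w$ has no neighbor inside $\Omega$.
    Then $k$ conditions ensure $(T_0)_{\Omega w}u_w=0$.
  \item $w$ is on level $\ell-q+1$.
    Then $8K$ conditions ensure $u_w=0$.
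  \item All neighbors of $w$ lie inside its ancestor $s\in\ct_\ell$.
    If $s$ has not been processed, $u_w=0$.
    Otherwise $f$ is supported in the far field of $w$, and $k$ conditions
    ensure $(P^*BPf)_w=0$, i.e., $u_w=((T^{-1}-P^*BP)f)_w$.
\end{enumerate}
A cluster is only subdivided if it touches both a face of $\Omega$ and a grid
plane of level $\ell$.
The faces of $\Omega$ lie halfway between the grid planes parallel to them.
For $j\geq2$, the subdivided clusters of level $\ell-j$ therefore lie along a
bounded number of line segments, and there are $\bigo(2^j)$ of them.
In total we have used $26K'+\bigo(2^qK)$ conditions.

With (\ref{eq:eta}) for the third case, we obtain
\begin{equation*}
  \|g\|\leq\|T_0\|\,\|T^{-1}-P^*BP\|\,\|f\|+\|T-T_0\|\,\|u\|
       \leq183\kappa^2\tau_{i-1}.
\end{equation*}
We have $f_\Omega=T_{\Omega\Omega}u_\Omega+g$ and $u_\Omega^*f_\Omega=0$.
The energy $e:=u_\Omega^*T_{\Omega\Omega}u_\Omega=-u_\Omega^*g$ thus satisfies
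$e\leq\sqrt{2\kappa e}\,\|g\|$, and
$\|T_{\Omega\Omega}u_\Omega\|^2\leq\frac32e\leq3\kappa\|g\|^2$.
It follows that
\begin{equation*}
  \|f_t\|\leq(1+\sqrt{3\kappa})\,\|g\|\leq\Gamma\tau_{i-1}=\tau_i.
\end{equation*}
The min-max principle and Lemma~\ref{le:sweeps} give
$k_t\leq26K'+\bigo(2^qK)$.
Applying this estimate to the eight sweeps in turn completes the proof.
\end{proof}

\begin{theorem}[Volumes]
\label{th:volume}
Let $\ct$ be a volume tree and let Assumption~\ref{as:inverse} hold.
With the parity order on all levels, the factorization takes
$\bigo(k^3(n/k)^{\log_23})$ operations.

For every $\gamma>0$ there is a $q$ such that, with the parity order on every
$q$-th level, it takes $\bigo(k^3(n/k)^{1+\gamma})$ operations, with a
constant that also depends on $\gamma$.
\end{theorem}
\begin{proof}
Applying (\ref{eq:dimension}) to the root gives $8^p\leq C_gn/k$.
In the first case, Theorem~\ref{th:ranks} and Lemma~\ref{le:parity} give
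$k_t=\bigo(k3^\ell)$, so (\ref{eq:cost}) is bounded by
$\bigo(nk^2(27/8)^p)=\bigo(k^3(n/k)^{\log_23})$.

In the second case, Lemma~\ref{le:skip} gives
$k_t\leq 8^q\,k\,2^\ell C_*^{\ell/q}$ on all levels by induction.
Hence (\ref{eq:cost}) is $\bigo(nk^2C_*^{3p/q})$, and it suffices to choose
$q\geq\log_2(C_*)/\gamma$.
\end{proof}

% ============================================================
\section{Rank growth for the parity order}
\label{se:counter}
% ============================================================

The parity order has linear complexity on planar domains.
We now show that it can fail on a plane tilted by $45$ degrees, which passes
from one box to the next through the edges of the octree.

\begin{theorem}[Rank growth]
\label{th:counter}
Let $p\geq4$, $N:=2^p$, and $n:=N(N+1)$.
There are a surface tree, with $k=6$ and $C_g$ independent of $p$, and a
symmetric matrix $A\in\bbbr^{n\times n}$ with the following properties.
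\begin{enumerate}
  \item $A$ and $A^{-1}$ are $\Htwo$-matrices of rank $6$ with a bounded number
    of non-zero entries per row.
    The spectrum of $A$ lies in $[1/8,\,3N+2]$.
  \item The entries of the inverse of every principal submatrix of $A$ are
    bounded by $8\cdot2^{-\Delta/4}$, where $\Delta+2$ is the distance of the
    corresponding leaves.
  \item With the parity order and any tolerances $\tau_i\in[0,1/4]$, there are
    clusters with $k_t=2^\ell$ on every level $\ell\in\{1,\ldots,p-3\}$.
\end{enumerate}
In particular, the rank reaches $N/8$, and with the usual dense algorithms of
cubic cost, the factorization takes $\Omega(n^{3/2})$ operations.
\end{theorem}

Applying Theorem~\ref{th:surface} with $\delta=0$ to $A/\|A\|$, we see that
the randomized order factorizes the same matrices exactly in $\bigo(n)$
expected operations.
The proof of Theorem~\ref{th:counter} occupies the following paragraphs.

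\paragraph*{Construction.}
The matrix is the direct sum of $N$ identical \emph{layers}, one for each
value of the third leaf coordinate.
We describe one layer and omit this coordinate.
It has an unknown $\xi_i$ for every \emph{vertex} $i\in\{N/8,\ldots,3N/8\}$
and three unknowns $\alpha_i,\beta_i,\omega_i$ for every \emph{edge} between
two vertices $i$ and $i+1$.
Its quadratic form is
\begin{equation}\label{eq:form}
  \sum_i\xi_i^2
  +\sum_i\Bigl(N(\alpha_i-\xi_i)^2+N(\beta_i-\xi_{i+1})^2
     +\bigl(\omega_i-\tfrac{1}{16}(\alpha_i+\beta_i)\bigr)^2\Bigr).
\end{equation}
We place
\begin{align*}
  &\xi_i & &\text{in the leaf } (2i-1,\,N-2i-1),\\
  &\alpha_i,\beta_i & &\text{in the leaf } (2i,\,N-2i-2),\\
  &\omega_{i-1},\omega_i \text{ for odd } i
     & &\text{in the leaf } (2i-2,\,N-2i-2).
\end{align*}
All leaves are within a bounded distance of the plane $x_1+x_2=N$, which is
transversal to all faces of the boxes.
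This implies (\ref{eq:dimension}) with $D=2$ and (\ref{eq:boundary}).

On level $\ell\geq1$, with $m:=2^{p-\ell}$, we consider the clusters
\begin{equation*}
  X_i:=(i-1,\,m-i-1),\qquad Y_i:=(i,\,m-i-1).
\end{equation*}
Among them, the other neighbors of $X_i$ are $X_{i\pm1}$, $Y_{i-1}$, and
$Y_i$, and those of $Y_i$ are $Y_{i\pm1}$, $X_i$, and $X_{i+1}$.
The parent of $X_{2i}$ is the cluster $X_i$ of the next level, and the parent
of $Y_{2i}$, $X_{2i+1}$, and $Y_{2i+1}$ is $Y_i$.
For odd $i$, both coordinates of $X_i$ are even, so within a layer these
clusters precede all the others.
On level one, $\xi_i$ lies in $X_i$, the unknowns $\alpha_i,\beta_i$ lie in
$Y_i$, and for odd $i$, the unknowns $\omega_{i-1},\omega_i$ lie in $X_i$.

\paragraph*{Properties of the matrix.}
The form (\ref{eq:form}) is a sum of squares, so $A=L^*L$ with a square matrix
$L$.
Solving a system with $L$ yields first $\xi_i$, then $\alpha_i,\beta_i$, and
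then $\omega_i$.
The unknowns of an edge depend only on the right-hand sides for this edge and
its two vertices.
Hence $A^{-1}=L^{-1}(L^{-1})^*$ only couples unknowns that belong to a common
vertex $i$ or its two edges.
On level one, these lie in neighbors of $X_i$.
By (\ref{eq:parents}), the far-field blocks of $A^{-1}$ vanish from level two
onwards, and the clusters below that level contain at most six indices.

The matrix $A$ itself only couples neighbors of level one, so $V_t$ has no
columns except in the leaves.
There, $V_t$ is the identity for the $\omega$-leaves, consists of the column
$(1,1)^*/\sqrt2$ for the $(\alpha,\beta)$-leaves, and has no columns for the
$\xi$-leaves.
These bases are minimal.

Let $A_0$ be the matrix obtained by replacing the factor $1/16$ in
(\ref{eq:form}) by zero.
It is block diagonal with the blocks $\{\omega_i\}$ and
$\{\beta_{i-1},\xi_i,\alpha_i\}$, the latter shortened at both ends.
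We have $\|A_0\|\leq3N+1$, and the inverse of each block has a trace of at
most $3+2/N\leq4$.
Moreover,
\begin{equation*}
  \|A-A_0\|\leq\sqrt2/16+2/16^2\leq1/8.
\end{equation*}
This proves the first property.
The bounds $\|A_0^{-1}\|\leq4$ and $\|A-A_0\|\leq1/8$ are inherited by
principal submatrices.
The $j$-th term of the corresponding Neumann series has a norm of at most
$4\cdot2^{-j}$ and only connects leaves at a distance of at most $4j+2$.
This proves the second property.

\paragraph*{Leaf clusters.}
We will see that every non-zero singular value in (\ref{eq:compress}) exceeds
$1/4$.
Then nothing is ever discarded, all subspaces chosen by the algorithm are
direct sums over the layers, and it is enough to follow one layer.
An elimination step amounts to minimizing the quadratic form with respect to
the eliminated unknowns.

The $\omega$-leaves and the $(\alpha,\beta)$-leaves come first.
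The former keep all their unknowns.
The latter keep $y_i:=(\alpha_i+\beta_i)/\sqrt2$ and eliminate
$\alpha_i-\beta_i$, which turns the two terms with the factor $N$ into
\begin{equation}\label{eq:leafterm}
  \tfrac N2\,(\sqrt2\,y_i-\xi_i-\xi_{i+1})^2.
\end{equation}
The leaves of $\xi_i$ and $\xi_{i+1}$ are not neighbors and are now connected
by the fill-in $N/2$, so all $\xi_i$ are kept.

This is where the damage is done.
By holding $\alpha_i+\beta_i$ fixed, the algorithm has turned the weakly
coupled blocks of $A_0$ into a strongly coupled chain.

\paragraph*{Non-leaf clusters.}
We claim that at the beginning of each level $\ell\in\{1,\ldots,p-3\}$, the
cluster $X_i$ holds a scalar $\xi_i$ for $m/4\leq i\leq3m/4$, the cluster
$Y_i$ between two of these vertices holds a vector $y_i$, and the active form
is
\begin{equation}\label{eq:chain}
  \sum_i\xi_i^2+\sum_i\|H_iy_i-a_i\xi_i-b_i\xi_{i+1}\|^2.
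\end{equation}
Here the $H_i$ are invertible matrices, and
\begin{equation}\label{eq:uv}
  \|a_i\|^2=\|b_i\|^2=u,\qquad |a_i^*b_i|=v,\qquad
  N2^{-\ell}-1\leq v\leq u\leq v+\tfrac12
\end{equation}
holds with numbers $u,v$ depending only on the level.
In particular, $v\geq7$.

On level one, (\ref{eq:leafterm}) gives this claim with $u=v=N/2$, apart from
the additional terms containing the $\omega_i$.
These unknowns lie in the odd clusters $X_i$ and are only coupled to neighbors.
They are eliminated in the first step below, which simply deletes their terms,
so we can ignore them.

Let the claim hold on level $\ell$, and let $i$ be odd.
The cluster $X_i$ is only coupled to its neighbors, so $\xi_i$ is eliminated.
With
\begin{equation*}
  z:=H_{i-1}y_{i-1}-a_{i-1}\xi_{i-1},\qquad z':=H_iy_i-b_i\xi_{i+1},
\end{equation*}
the three terms of (\ref{eq:chain}) containing $\xi_i$ become
\begin{equation}\label{eq:afterxi}
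  \|z\|^2+\|z'\|^2-\frac{(b_{i-1}^*z+a_i^*z')^2}{1+2u}.
\end{equation}
This creates exactly three couplings between non-neighbors.
Up to signs, they are
\begin{align*}
  &\frac{v}{1+2u}\,H_{i-1}^*b_{i-1} &&\text{between $Y_{i-1}$ and $X_{i+1}$},\\
  &\frac{v}{1+2u}\,H_i^*a_i &&\text{between $Y_i$ and $X_{i-1}$},\\
  &\frac{v^2}{1+2u} &&\text{between $X_{i-1}$ and $X_{i+1}$}.
\end{align*}
Every $H_j^*H_j$ is a diagonal block of a Schur complement of $A$, so its
eigenvalues are at least $1/8$.
By (\ref{eq:uv}), we have $v/(1+2u)\geq7/16$.
All three couplings therefore have a norm of at least
$\frac7{16}\sqrt{7/8}>1/4$.

It follows that $\xi_{i-1}$ and $\xi_{i+1}$ are kept, and that $Y_{i-1}$ and
$Y_i$ keep exactly one unknown each, namely multiples of
$b_{i-1}^*H_{i-1}y_{i-1}$ and $a_i^*H_iy_i$.
Eliminating their other unknowns removes the component of $z$ orthogonal to
$b_{i-1}$ and the component of $z'$ orthogonal to $a_i$.
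The last term of (\ref{eq:afterxi}) is not affected, so the three couplings
persist whatever the order of the remaining sweeps.

With $\zeta:=b_{i-1}^*z/\sqrt u$ and $\zeta':=a_i^*z'/\sqrt u$, the expression
(\ref{eq:afterxi}) has now become the positive definite form
\begin{equation*}
  \frac{(1+u)(\zeta^2+\zeta'^2)-2u\,\zeta\zeta'}{1+2u}.
\end{equation*}
Here $\zeta$ is a non-zero multiple of the unknown kept by $Y_{i-1}$ plus
$\pm(v/\sqrt u)\,\xi_{i-1}$, and $\zeta'$ is a non-zero multiple of the
unknown kept by $Y_i$ plus $\pm(v/\sqrt u)\,\xi_{i+1}$.
Both kept unknowns belong to the same parent.
Taking a square root of the $2\times2$ matrix of this form and renumbering the
vertices, we recover (\ref{eq:chain}) on the next level with
\begin{equation*}
  u_+=\frac{v^2(1+u)}{u(1+2u)},\qquad v_+=\frac{v^2}{1+2u}.
\end{equation*}
We have $0\leq u_+-v_+=v^2/(u(1+2u))\leq1/2$ and
$v_+\geq v^2/(2v+2)\geq(v-1)/2$, i.e., $v_++1\geq(v+1)/2$.
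This proves (\ref{eq:uv}) on the next level and completes the induction.

On each of these levels, the clusters $Y_i$ keep one unknown per layer.
A cluster of level $\ell$ contains $2^\ell$ layers, so its rank is $2^\ell$,
and Theorem~\ref{th:counter} is proved.\hfill$\Box$

\begin{remark}[Scope of the example]
The existence theory for hierarchical triangular factors \cite{GRKRLE09}
relies on the approximability of the inverses of principal submatrices.
The second property in Theorem~\ref{th:counter} shows that even this stronger
hypothesis does not control the fill-in of the parity order.

If we add a decoupled unknown to every empty leaf, we obtain a volume tree with
$n=\Theta(N^3)$ on which the parity order produces ranks of order $n^{1/3}$.
Ranks that are bounded, or polylogarithmic in $n$, therefore cannot be
guaranteed for this order in volumes either.
\end{remark}

To summarize, a compressible inverse is all that the factorization with
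compressed fill-in needs in order to reach linear complexity for positive
definite $\Htwo$-matrices on planar domains and surfaces, provided that the
holes are placed well and the tolerances are graded.
With a regular placement, the complexity on a surface can be as high as that of
weakly admissible methods.

Our analysis does not cover a constant positive tolerance or sequential orders
such as the Morton order, and it does not determine the exact complexity of the
parity order in volumes.

% ============================================================
% References
% ============================================================
\begin{thebibliography}{99}

\bibitem{AMDA14}
S.~Ambikasaran and E.~Darve.
\newblock The inverse fast multipole method.
\newblock arXiv:1407.1572, 2014.

\bibitem{BEHA03}
M.~Bebendorf and W.~Hackbusch.
\newblock Existence of $\mathcal{H}$-matrix approximants to the inverse
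  FE-matrix of elliptic operators with $L^\infty$-coefficients.
\newblock \emph{Numer. Math.}, 95, 2003.

\bibitem{BO06}
S.~B\"orm.
\newblock $\Htwo$-matrix arithmetics in linear complexity.
\newblock \emph{Computing}, 77, 2006.

\bibitem{BO10}
S.~B\"orm.
\newblock \emph{Efficient Numerical Methods for Non-local Operators}.
\newblock EMS, 2010.

\bibitem{BO23}
S.~B\"orm.
\newblock Adaptive fast multiplication of $\Htwo$-matrices.
\newblock arXiv:2309.09061, 2023.

\bibitem{BORE14}
S.~B\"orm and K.~Reimer.
\newblock Efficient arithmetic operations for rank-structured matrices based on
  hierarchical low-rank updates.
\newblock arXiv:1402.5056, 2014.

\bibitem{BOKELILITU26}
W.~Boukaram, D.~Keyes, X.~S. Li, Y.~Liu, and G.~Turkiyyah.
\newblock Linear complexity $\Htwo$ direct solver for fine-grained parallel
  architectures.
\newblock \emph{IMA J. Numer. Anal.}, 2026. arXiv:2509.11152.

\bibitem{FAMEPR15}
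M.~Faustmann, J.~M. Melenk, and D.~Praetorius.
\newblock $\mathcal{H}$-matrix approximability of the inverses of FEM matrices.
\newblock \emph{Numer. Math.}, 131, 2015.

\bibitem{FAMEPR16}
M.~Faustmann, J.~M. Melenk, and D.~Praetorius.
\newblock Existence of $\mathcal{H}$-matrix approximants to the inverses of BEM
  matrices: the simple-layer operator.
\newblock \emph{Math. Comp.}, 85, 2016.

\bibitem{FIMA86}
M.~Fiedler and T.~L. Markham.
\newblock Completing a matrix when certain entries of its inverse are specified.
\newblock \emph{Linear Algebra Appl.}, 74, 1986.

\bibitem{GRKRLE09}
L.~Grasedyck, R.~Kriemann, and S.~Le~Borne.
\newblock Domain decomposition based $\mathcal{H}$-LU preconditioning.
\newblock \emph{Numer. Math.}, 112, 2009.

\bibitem{HAKHSA00}
W.~Hackbusch, B.~N. Khoromskij, and S.~A. Sauter.
\newblock On $\Htwo$-matrices.
\newblock In \emph{Lectures on Applied Mathematics}. Springer, 2000.

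\bibitem{HOGR12}
K.~L. Ho and L.~Greengard.
\newblock A fast direct solver for structured linear systems by recursive
  skeletonization.
\newblock \emph{SIAM J. Sci. Comput.}, 34, 2012.

\bibitem{HOMA85}
D.~S. Hochbaum and W.~Maass.
\newblock Approximation schemes for covering and packing problems in image
  processing and VLSI.
\newblock \emph{J. ACM}, 32, 1985.

\bibitem{LICHDELI26}
T.~Liang, C.~Chen, J.~Demmel, and Y.~Liu.
\newblock Scaling $\Htwo$ factorization to billion-unknown three-dimensional
  problems.
\newblock arXiv:2610.30131, 2026.

\bibitem{MAJI17}
M.~Ma and D.~Jiao.
\newblock Accuracy directly controlled fast direct solutions of general
  $\Htwo$-matrices and its application to electrically large
  integral-equation-based electromagnetic analysis.
\newblock arXiv:1703.06155, 2017.

\bibitem{MIHODAYI17}
V.~Minden, K.~L. Ho, A.~Damle, and L.~Ying.
\newblock A recursive skeletonization factorization based on strong
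  admissibility.
\newblock \emph{Multiscale Model. Simul.}, 15, 2017.

\bibitem{SUGRONRA23}
D.~Sushnikova, L.~Greengard, M.~O'Neil, and M.~Rachh.
\newblock FMM-LU: A fast direct solver for multiscale boundary integral
  equations in three dimensions.
\newblock \emph{Multiscale Model. Simul.}, 21, 2023.

\bibitem{YAPODA16}
K.~Yang, H.~Pouransari, and E.~Darve.
\newblock Sparse hierarchical solvers with guaranteed convergence.
\newblock arXiv:1611.03189, 2016.

\bibitem{YEMA23}
A.~Yesypenko and P.-G. Martinsson.
\newblock Randomized strong recursive skeletonization: Simultaneous compression
  and LU factorization of hierarchical matrices using matrix-vector products.
\newblock arXiv:2311.01451, 2023.

\end{thebibliography}

\end{document}
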